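\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
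\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf A Universal Bessel-Type Correction Improves Maximum Likelihood under Kullback--Leibler Loss in Dirichlet, Gamma and Log-Concave Conjugate Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator (MLE) is the benchmark against which estimators for the Dirichlet and Gamma distributions are judged. This study shows that the benchmark is improved, at a fixed sample size and at all parameter values of finite risk, by multiplying its natural parameter by a constant. Consider any family of log-concave densities that is closed under powers and exponential tilts, and in which the MLE from $N$ observations exists almost surely. Raising the fitted density to the power $c=N/(N+\omega_N)$ and renormalizing leaves at most the fraction $c$ of the Kullback--Leibler risk. The explicit constants $\omega_N\geq 0.016$ depend neither on the family nor on the dimension. They tend to $1$, and this limit is optimal. For the Dirichlet distribution with $N\geq 13$ and the Multivariate Gamma distribution with $N\geq 10$, the classical factor $(N-1)/N$ strictly lowers the risk wherever it is finite, in every dimension. The shape MLEs of both distributions are also shown to be biased upward for all $N\geq 2$.
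\end{abstract}

\noindent
{\it Keywords:} Dirichlet, Multivariate Gamma, Maximum-likelihood estimation, Bessel correction, Inadmissibility, Log-concavity, Thin-shell inequality

\section{Introduction}
\label{sec:intro}

\subsection{Study Domain}

This study compares estimators in parametric families at a fixed sample size $N$. Asymptotic efficiency has made the maximum likelihood estimator (MLE) the reference point of such comparisons, and its competitors are usually assessed by how little they lose against it. Yet in the normal family the MLE fits a distribution that is too concentrated, and it is customary to multiply the fitted precision by $(N-1)/N$. This is Bessel's correction. It involves neither the unknown parameters nor the dimension, and invariance reduces its justification to a computation at a single parameter value.

No such reduction is available for a shape parameter. The Dirichlet MLE has no explicit form, its sampling distribution changes with the parameter, and its dimension may far exceed $N$. There are nevertheless signs that a Bessel-type phenomenon is present. \cite{ot2023} showed that their score-adjusted moment estimator (SAME) of the Multivariate Gamma scale becomes exactly unbiased on multiplication by $N/(N-1)$, whatever the shapes and the dimension. In their simulations with $N=20$, the SAME of a shape parameter also had a smaller root mean square error than the MLE. They named bias correction, high dimensions and matrix-variate families as directions for further work.

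These findings lead to the question treated here. Does the MLE of such families have a systematic finite-sample defect, which one constant correction reduces for all parameter values and all dimensions?

\subsection{State of the Art}

Closed-form competitors of the MLE were developed by \cite{ye2017} for the Gamma distribution, by \cite{tamae2020} for the Beta distribution, and by \cite{ot2023,ot2026} in the multivariate case. \cite{ebner2023} placed the univariate constructions within Stein's method, and again observed small-sample gains over the MLE in simulations. The theoretical comparisons with the MLE in these works are asymptotic.

Exact results are available for the univariate Gamma distribution. \cite{berman1981} proved that the MLE is positively biased. \cite{yanagimoto1988} and \cite{zaigraev2008} compared the shape MLE with its conditional, scale-invariant counterpart, and \cite{papadatos2022} derived the minimum variance unbiased estimator. In that family the shape is estimated through a one-dimensional statistic, a feature that is lost already for the Beta distribution. The Dirichlet bias reduction of \cite{gioia2021} relies on asymptotic expansions and simulation.

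In decision theory, \cite{berger1980} gave a method for improving estimators of natural parameters through differential inequalities, and \cite{komaki1996} improved plug-in densities asymptotically under Kullback--Leibler loss. The idea of flattening a fitted model in order to predict better is also familiar, for example from \cite{copas1983} and from the temperature scaling of \cite{guo2017}. To the best of our knowledge, no fixed correction has been shown to dominate the MLE at every sample size throughout a class of models as wide as the one below, and no constant multiple of the Beta or Dirichlet MLE has been shown to dominate it.

\subsection{Study Innovation}

The starting point is that, in logarithmic coordinates, the Dirichlet and Multivariate Gamma densities are log-concave, and both families are closed under taking powers and under exponential tilting. These properties suffice. All risks below refer to Kullback--Leibler loss.

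Theorem \ref{th:main} concerns any family with these properties in which the MLE $\hat f$ exists almost surely. If $\hat f^{[c]}$ is the density proportional to $\hat f^{\,c}$, then
\[
    R\big(f,\hat f^{[c]}\big)\leq c\,R\big(f,\hat f\big)\quad\text{for every member } f,\qquad c=\frac{N}{N+\omega_N},
\]
where $\omega_N\geq0.016$ for all $N$, $\omega_N\geq1/2$ for $N\geq100$, and $\omega_N\to1$. No relation between the sample size and the dimension is required, and the corrected estimator stays inside the model. The class contains the conjugate families of \cite{diaconis1979} and the $p\times p$ Wishart distributions with at least $p+1$ degrees of freedom. Proposition \ref{prop:sharp} shows that the limit $1$ cannot be increased.

Theorems \ref{th:dirichlet} and \ref{th:mgamma} go further for the two distributions of \cite{ot2023}. Bessel's own factor $(N-1)/N$ strictly improves the MLE wherever its risk is finite, for $N\geq13$ in the Dirichlet case and $N\geq10$ in the Multivariate Gamma case. In dimension ten or more, $N\geq5$ is enough. The proofs also extend Berman's theorem on positive bias to both families.

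The only deep external result used is the thin-shell theorem of \cite{klartag2025}, in the sharp form of \cite{chen2026}. Theorems \ref{th:dirichlet} and \ref{th:mgamma} do not depend on it.

\section{Foundations}
\label{sec:foundations}

This section fixes the notation and collects the tools. Observations are indexed by $n\in[N]:=\{1,\dots,N\}$, and a bar denotes a sample mean. For matrices, $\langle\mathbf{A},\mathbf{B}\rangle:=\tr(\mathbf{A}^\top\mathbf{B})$ and $\|\mathbf{A}\|^2:=\langle\mathbf{A},\mathbf{A}\rangle$.

\subsection{Parameter Estimation}

\begin{definition}
Let $K(f,g):=\int f\log(f/g)$. The \textit{risk} of an estimator $\tilde f$, computed from a random sample with density $f$, is
\[
    R(f,\tilde f):=\EE K(f,\tilde f)\in[0,+\infty].
\]
One estimator \textit{dominates} another in a family if its risk is nowhere larger and somewhere smaller. A dominated estimator is \textit{inadmissible}.
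\end{definition}

The risk is the expected excess log-loss on a new observation. Neither the risk nor the MLE is affected by a smooth bijective change of the sample space coordinates. In parametric families, densities will be replaced by their parameters in the notation.

Let $f_{\bt}\propto\exp\{\bt^\top T\}$ be a regular exponential family of full rank, with respect to some base measure, and let $e_T(\bt):=\EE_{\bt}(T)$. Then $e_T$ is a diffeomorphism of the natural parameter space onto the interior of the convex support of $T$. The MLE exists exactly when $\overline{T}$ lies in that interior, and it solves $e_T(\hat\bt)=\overline{T}$ \citep[Chapter 9]{barndorff1978}. In that case
\begin{equation}\label{eq:J}
    J:=K(\bt,\hat\bt)+K(\hat\bt,\bt)=(\hat\bt-\bt)^\top\big(\overline{T}-e_T(\bt)\big).
\end{equation}

\subsection{Log-Concave Densities}

Log-concave densities are taken in their upper semicontinuous version. Each satisfies $f(\by)\leq e^{a-b\|\by\|}$ for some $a$ and some $b>0$. Hence its entropy $\mathcal{H}(f):=-\int f\log f$ is finite, all its positive powers are integrable, and the set of $\bxi$ for which $e^{\bxi^\top\by}f(\by)$ is integrable is open. By Pr\'ekopa's theorem, marginals and convolutions of log-concave functions are log-concave. The next inequality is due to \cite{fradelizi2016}, and its short proof is recalled.

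\begin{lemma}\label{lemma:power}
If $f$ is a log-concave density on $\RR^d$ and $c>0$, then
\[
    \log\int f^c\leq(1-c)\mathcal{H}(f)+d\,(c-1-\log c).
\]
\end{lemma}
\begin{proof}
The function $(\mathbf{z},c)\mapsto c\log f(\mathbf{z}/c)$ is jointly concave. By Pr\'ekopa's theorem,
\[
    c\longmapsto\log\int f(\mathbf{z}/c)^c\,\mathrm{d}\mathbf{z}=d\log c+\log\int f^c
\]
is concave. At $c=1$ it has value $0$ and derivative $d-\mathcal{H}(f)$, and it lies below its tangent there.
\end{proof}

A random vector is \textit{isotropic} if it has mean $\mathbf{0}$ and variance-covariance matrix $\bI$. The following statement consists of Theorems 1.1 and 1.4 of \cite{chen2026}. With unspecified universal constants in place of $8$ and $2$, it was proved by \cite{klartag2025}.

\begin{proposition}\label{prop:thin-shell}
Let $\bX$ be an isotropic log-concave random vector in $\RR^m$. Then,
\begin{enumerate}[(i)]
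    \item $\VV(\|\bX\|^2)\leq8m$.
    \item $\sum_{i=1}^m\|x_i\|^2_{H^{-1}}\leq2m$, where $\|x_i\|_{H^{-1}}$ is the supremum of $\EE[X_i\,g(\bX)]$ over smooth, compactly supported $g$ with $\EE\|\nabla g(\bX)\|^2\leq1$.
\end{enumerate}
\end{proposition}

Part (ii) provides a Stein kernel, by the argument of \cite{courtade2019}.

\begin{corollary}\label{cor:stein}
For $\bX$ as in Proposition \ref{prop:thin-shell}, there is a function $\tau:\RR^m\to\RR^{m\times m}$ with $\EE\,\tau(\bX)=\bI$ and $\EE\|\tau(\bX)-\bI\|^2\leq m$, such that
\[
    \EE\big[\bX^\top\mathbf{v}(\bX)\big]=\EE\big\langle\tau(\bX),\nabla\mathbf{v}(\bX)\big\rangle
\]
for every smooth $\mathbf{v}:\RR^m\to\RR^m$ with bounded Jacobian matrix $\nabla\mathbf{v}$.
\end{corollary}
\begin{proof}
The functional $\nabla g\mapsto\EE[X_i\,g(\bX)]$ has norm $\|x_i\|_{H^{-1}}$ on a subspace of the square-integrable vector fields. By the Riesz theorem, it equals $\EE[\tau_i(\bX)^\top\nabla g(\bX)]$ for a field $\tau_i$ of the same norm. As $\bX$ has all moments, multiplication by cutoff functions extends the identity to smooth $g$ with bounded gradient. Let $\tau$ have rows $\tau_i^\top$. The choice $g(\bx)=x_j$ gives $\EE\,\tau(\bX)=\bI$, so that $\EE\|\tau(\bX)-\bI\|^2=\EE\|\tau(\bX)\|^2-m\leq m$.
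\end{proof}

\subsection{Polygamma Functions}

Let $\psi$ be the digamma function and $\psi_j$ its $j$-th derivative. For $x>0$, define
\[
    q(x):=\frac{1}{\psi_1(x)},\qquad\rho(x):=\frac{q'(x)}{q(x)},\qquad\varphi(x):=\frac{q(x)}{x},
\]
so that $\psi_2=-\rho/q$. The following lemma is proved in the Appendix. Its first two parts are known \citep{alzer1998,alzer2001}.

\begin{lemma}\label{lemma:polygamma}
The following hold for $0<x\leq y$:
\begin{enumerate}[(i)]
    \item $q$ is increasing and convex, and $\varphi$ increases strictly to $1$.
    \item $x\rho(x)$ is strictly decreasing, with values in $(1,2]$.
    \item $q'(x)\rho(x)\leq4$.
    \item $q(x)q'(x)\,[\rho(x)-\rho(y)]\leq8x\,[\varphi(y)-\varphi(x)]$, and $q'(x)^2\leq8\,[x-q(x)]$.
\end{enumerate}
\end{lemma}

\section{Log-Concave Conjugate Families}
\label{sec:general}

\subsection{Distribution Overview}

\begin{definition}\label{def:family}
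Let $1\leq m\leq d$. A set $\mathcal{P}$ of log-concave densities on $\RR^d$ is called a \textit{conjugate family of type $(d,m)$} if there is an $m$-dimensional subspace $E\subset\RR^d$ such that, for every $f\in\mathcal{P}$:
\begin{enumerate}[(i)]
    \item the density $f^{[c]}:=f^c/\int f^c$ belongs to $\mathcal{P}$ for all $c>0$;
    \item the density proportional to $e^{\bxi^\top\by}f(\by)$ belongs to $\mathcal{P}$ for all $\bxi\in E$ for which this function is integrable.
\end{enumerate}
\end{definition}

The main case is $m=d$, where all tilts are allowed. The family need not be exponential or finite-dimensional. Some examples follow.

\begin{enumerate}[(a)]
    \item For a lower semicontinuous convex function $\kappa$ on $\RR^d$, the densities proportional to $\exp\{\mathbf{a}^\top\by-\lambda\kappa(\by)\}$, $\lambda>0$, form a family of type $(d,d)$, in which $f^{[c]}$ has parameters $(c\mathbf{a},c\lambda)$. When $\kappa$ is a log-partition function, these are the conjugate priors of \cite{diaconis1979}. The distributions of Sections \ref{sec:dirichlet} and \ref{sec:mgamma} are of this form.
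    \item The $p\times p$ Wishart distributions with unknown scale matrix $\boldsymbol{\Sigma}$ and unknown real degrees of freedom $\nu\geq p+1$ form a family of type $(d,d)$, with $d=p(p+1)/2$. Here $f^{[c]}$ has scale matrix $\boldsymbol{\Sigma}/c$ and $p+1+c(\nu-p-1)$ degrees of freedom.
    \item Consider $n$ independent responses in $\RR^r$ with densities proportional to $\exp\{(\mathbf{B}\mathbf{z}_j)^\top\by-\lambda\kappa(\by)\}$, where the covariates $\mathbf{z}_j$ span $\RR^p$ and $(\mathbf{B},\lambda)$ is unknown. The whole data set is a single observation from a family of type $(nr,pr)$.
\end{enumerate}

\subsection{Estimators and Properties}

Throughout this subsection, $\mathcal{P}$ is a conjugate family of type $(d,m)$ and $\bY_n$, $n\in[N]$, is a random sample from $f\in\mathcal{P}$. An MLE is a measurable estimator $\hat f\in\mathcal{P}$ that maximizes the likelihood almost surely, under every member of the family. Its \textit{likelihood gain} over the true density is
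\[
    L:=\overline{\log\hat f(\bY)}-\overline{\log f(\bY)}\geq0.
\]
The argument has two steps. Proposition \ref{prop:risk} shows that flattening $\hat f$ recovers a part of $\EE(L)$ which is linear in $1-c$, at a cost which is quadratic in $1-c$. Proposition \ref{prop:gain} then yields a lower bound on $\EE(L)$ that is valid in all families.

\begin{proposition}\label{prop:risk}
If an MLE $\hat f$ exists, then for every $c\in(0,1)$,
\[
    R\big(f,\hat f^{[c]}\big)+(1-c)\,\EE(L)\leq c\,R\big(f,\hat f\big)+d\,(c-1-\log c).
\]
\end{proposition}
\begin{proof}
All powers of $\hat f$ belong to $\mathcal{P}$, so the function $u\mapsto u\,\overline{\log\hat f(\bY)}-\log\int\hat f^{\,u}$ is maximal at $u=1$. Differentiating there gives
\[
    \mathcal{H}(\hat f)=-\overline{\log\hat f(\bY)}=-\overline{\log f(\bY)}-L.
\]
By the definition of $K$,
\[
    K\big(f,\hat f^{[c]}\big)=c\,K(f,\hat f)-(1-c)\mathcal{H}(f)+\log\int\hat f^{\,c}.
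\]
Applying Lemma \ref{lemma:power} to $\hat f$ and combining the two displays,
\[
    K\big(f,\hat f^{[c]}\big)+(1-c)L\leq c\,K(f,\hat f)-(1-c)\left[\mathcal{H}(f)+\overline{\log f(\bY)}\right]+d\,(c-1-\log c).
\]
The term in square brackets is integrable with mean zero, and the other random terms are nonnegative. The result follows by taking expectations.
\end{proof}

The cost term is controlled by the elementary inequality
\begin{equation}\label{eq:cost}
    c-1-\log c=\sum_{j\geq2}\frac{(1-c)^j}{j}<\frac{(1-c)^2}{2c},\qquad0<c<1.
\end{equation}

\begin{definition}\label{def:omega}
For $t>0$ and $0<\eta\leq1/t$, let
\[
    g_{N,t}(\eta):=\eta\left[1-\sqrt{\frac1N\left(\frac{1}{t\eta}-1\right)}\,\right].
\]
The constant $\omega_N$ is the supremum of the numbers $\omega>0$ such that, for some $t>0$,
\begin{equation}\label{eq:omega}
    \omega\leq g_{N,t}\left(\frac{e^{-\sqrt{8\omega/N}}}{1+t}\right).
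\end{equation}
\end{definition}

Once positive, $g_{N,t}(\eta)$ increases with both $\eta$ and $N$. Hence $\omega_N$ is nondecreasing, and clearly $\omega_N\leq1$. Given $\omega<1$, choose $t$ with $1/(1+t)>\omega$. Then (\ref{eq:omega}) holds for all large $N$, so $\omega_N\to1$. Table \ref{tab:omega} gives lower bounds that can be checked by substitution.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$N$ & 1 & 2 & 20 & 100 & 1000\\
\midrule
$t$ & 8 & 5 & 0.6 & 0.25 & 0.08\\
$\omega$ & 0.016 & 0.04 & 0.28 & 0.5 & 0.75\\
Right side of (\ref{eq:omega}) & 0.017 & 0.041 & 0.282 & 0.507 & 0.757\\
\bottomrule
\end{tabular}
\caption{Pairs $(t,\omega)$ satisfying (\ref{eq:omega}). In each column, $\omega_N\geq\omega$.}
\label{tab:omega}
\end{table}

In a fixed dimension, Wilks' theorem suggests that fitting $m$ tilt parameters gains about $m/(2N)$ in mean log-likelihood. What is needed here is a one-sided version for all $m$ and $N$. For $N=1$, a bound in terms of the isotropic constant was given by \cite{brazitikos2024}. The use of thin-shell bounds to control the covariance determinant of a tilted measure, as in Step 1 below, goes back to \cite{eldan2011}.

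\begin{proposition}\label{prop:gain}
Let $\bX_n$, $n\in[N]$, be a random sample from a log-concave density on $\RR^m$. Let $\Lambda(\bxi):=\log\EE\,e^{\bxi^\top\bX}$ and $\Lambda^*(\bx):=\sup_{\bxi}\{\bxi^\top\bx-\Lambda(\bxi)\}$. Then,
\[
    \EE\,\Lambda^*\big(\overline{\bX}\big)\geq\frac{\omega_N\,m}{2N}.
\]
\end{proposition}
\begin{proof}
The left side is invariant under invertible affine maps, so assume that $\bX$ is isotropic. Fix $\omega,t>0$ satisfying (\ref{eq:omega}), and define
\[
    F(\bx):=\max_{\bxi}\left\{\bxi^\top\bx-\Lambda(\bxi)-\frac t2\|\bxi\|^2\right\}\leq\Lambda^*(\bx).
\]
The function $\Lambda$ is nonnegative, convex and lower semicontinuous, and it is smooth on the open set where it is finite. Its Hessian $\bC_{\bxi}$ is the variance-covariance matrix of the law of $\bX$ tilted by $\bxi$. The maximum is therefore attained at a unique point $\bxi(\bx)$, which solves $\nabla\Lambda(\bxi)+t\bxi=\bx$. By the inverse function theorem $\bxi(\cdot)$ is smooth, and
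\[
    F(\mathbf{0})=0,\qquad\nabla F(\bx)=\bxi(\bx),\qquad\bH(\bx):=\nabla\bxi(\bx)=\big(\bC_{\bxi(\bx)}+t\bI\big)^{-1}.
\]
The eigenvalues of $\bH$ lie in $(0,1/t]$, and $\bx^\top\bxi(\bx)\geq0$. For $s\in(0,1]$, set
\[
    j(s):=\frac1m\EE\left[s\overline{\bX}^\top\bxi\big(s\overline{\bX}\big)\right],\qquad\eta(s):=\frac1m\EE\tr\bH\big(s\overline{\bX}\big).
\]

\textit{Step 1: a lower bound on $\eta$ in terms of $j$.} Fix $\bxi$ with $\Lambda(\bxi)<\infty$ and $r\in[0,1]$. Let $\mathbf{U}$ follow the law of $\bX$ tilted by $r\bxi$ and then centered, and put $\mathbf{A}:=(\bC_{r\bxi}+t\bI)^{-1}$. Differentiation under the integral sign gives
\[
    \frac{\mathrm{d}}{\mathrm{d}r}\log\det(\bC_{r\bxi}+t\bI)=\CC\big(\bxi^\top\mathbf{U},\,\mathbf{U}^\top\mathbf{A}\mathbf{U}\big).
\]
If $\mathbf{W}$ is an independent standard normal vector, then $\mathbf{A}^{1/2}(\mathbf{U}+\sqrt t\,\mathbf{W})$ is isotropic and log-concave. The conditional expectation of its squared norm given $\mathbf{U}$ is $\mathbf{U}^\top\mathbf{A}\mathbf{U}$ plus a constant. Thus $\VV(\mathbf{U}^\top\mathbf{A}\mathbf{U})\leq8m$ by Proposition \ref{prop:thin-shell}(i), and the derivative is at most $(8m\,\bxi^\top\bC_{r\bxi}\bxi)^{1/2}$. For $\bxi=\bxi(\bx)$,
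\[
    \int_0^1\bxi^\top\bC_{r\bxi}\bxi\,\mathrm{d}r=\bxi^\top\nabla\Lambda(\bxi)\leq\bxi^\top\bx.
\]
Integrating over $r$ and using the Cauchy--Schwarz inequality,
\[
    \frac1m\log\det\bH(\bx)\geq-\log(1+t)-\sqrt{8\,\bx^\top\bxi(\bx)/m}.
\]
Now $\tr\bH/m\geq(\det\bH)^{1/m}$, and $u\mapsto e^{-\sqrt{8u}}$ is convex. Jensen's inequality gives
\begin{equation}\label{eq:step1}
    \eta(s)\geq\frac{e^{-\sqrt{8j(s)}}}{1+t}.
\end{equation}

\textit{Step 2: a lower bound on $j$ in terms of $\eta$.} Write $\bH=\bH(s\overline{\bX})$, $\eta=\eta(s)$ and $\overline{\tau}=\overline{\tau(\bX)}$. Apply Corollary \ref{cor:stein} to each observation, conditionally on the others. Since $\EE\,\overline{\tau}=\bI$,
\[
    m\,j(s)=\frac{s^2}{N}\,\EE\langle\overline{\tau},\bH\rangle=\frac{s^2}{N}\Big(m\eta+\EE\langle\overline{\tau}-\bI,\,\bH-\eta\bI\rangle\Big).
\]
By independence, $\EE\|\overline{\tau}-\bI\|^2\leq m/N$. Since $\tr(\bH^2)\leq\tr\bH/t$, also $\EE\|\bH-\eta\bI\|^2\leq m\eta(1/t-\eta)$. The Cauchy--Schwarz inequality gives
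\begin{equation}\label{eq:step2}
    j(s)\geq\frac{s^2}{N}\,g_{N,t}\big(\eta(s)\big).
\end{equation}

\textit{Step 3: conclusion.} Suppose that $j(s)<s^2\omega/N$ for some $s\in(0,1]$. Then (\ref{eq:step1}) gives $\eta(s)\geq e^{-\sqrt{8\omega/N}}/(1+t)$. By (\ref{eq:omega}) and the monotonicity of $g_{N,t}$, it follows that $g_{N,t}(\eta(s))\geq\omega$, which contradicts (\ref{eq:step2}). Hence $j(s)\geq s^2\omega/N$ for all $s$, and
\[
    \EE\,\Lambda^*\big(\overline{\bX}\big)\geq\EE F\big(\overline{\bX}\big)=m\int_0^1\frac{j(s)}{s}\,\mathrm{d}s\geq\frac{\omega m}{2N}.
\]
Taking the supremum over $\omega$ completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Let $\mathcal{P}$ be a conjugate family of type $(d,m)$ in which an MLE $\hat f$ from $N\geq1$ observations exists, and let
\[
    \frac{Nd}{Nd+\omega_N\,m}\leq c<1.
\]
Then, for every $f\in\mathcal{P}$,
\[
    R\big(f,\hat f^{[c]}\big)\leq c\,R\big(f,\hat f\big),
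\]
with strict inequality whenever the right side is finite. In particular, the MLE is inadmissible, even among estimators with values in $\mathcal{P}$.
\end{theorem}
\begin{proof}
Let $\bX_n$ be the orthogonal projection of $\bY_n$ on $E$, which has a log-concave density on $E\cong\RR^m$. For every $\bxi\in E$ with $\Lambda(\bxi)<\infty$, the tilt of $f$ by $\bxi$ belongs to $\mathcal{P}$. Its mean log-likelihood exceeds that of $f$ by $\bxi^\top\overline{\bX}-\Lambda(\bxi)$. Therefore $L\geq\Lambda^*(\overline{\bX})$, and Proposition \ref{prop:gain} gives $\EE(L)\geq\omega_Nm/(2N)$.

The condition on $c$ reads $(1-c)/c\leq\omega_Nm/(Nd)$. By (\ref{eq:cost}),
\[
    d\,(c-1-\log c)<(1-c)\,\frac{\omega_Nm}{2N}\leq(1-c)\,\EE(L),
\]
and Proposition \ref{prop:risk} yields the inequality. If the risk of the MLE is finite at some $f$, then $\hat f^{[c]}$ dominates it. Otherwise any constant estimator in $\mathcal{P}$ does.
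\end{proof}

\begin{remark}
For $m=d$, the factor $100N/(100N+1)$ is valid for all $N$, and $2N/(2N+1)$ is valid for $N\geq100$. In the regression model (c), the factor is $n/(n+\omega_1p)$, which has the form of a degrees-of-freedom correction.
\end{remark}

In exponential families, a stronger correction can be justified by bounding the quantity $J$ of (\ref{eq:J}) instead of $L$. This is the route followed in Sections \ref{sec:dirichlet} and \ref{sec:mgamma}.

\begin{corollary}\label{cor:bessel}
Let a conjugate family of type $(d,m)$ also be a regular exponential family of full rank, in which the MLE from $N\geq2$ observations exists. Suppose that $R(f,\hat f)<\infty$ and $\EE(J)\geq de^{-b}/N$ for some $f$ and some $b\in\RR$. Then $R(f,\hat f^{[c]})<R(f,\hat f)$ whenever $N/(N+2e^{-b})\leq c<1$. Moreover, for $c=(N-1)/N$,
\[
    R\big(f,\hat f\big)-R\big(f,\hat f^{[c]}\big)\geq\frac{d}{N^2}\left(e^{-b}-\frac12-\frac{1}{3(N-1)}\right).
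\]
\end{corollary}
\begin{proof}
The equation $e_T(\hat\bt)=\overline{T}$ implies $L=K(\hat f,f)$, so that $\EE(J)=R(f,\hat f)+\EE(L)$. Proposition \ref{prop:risk} becomes
\[
    R\big(f,\hat f\big)-R\big(f,\hat f^{[c]}\big)\geq(1-c)\,\EE(J)-d\,(c-1-\log c).
\]
The first claim follows from (\ref{eq:cost}). For $c=1-1/N$, the series in (\ref{eq:cost}) is at most $1/(2N^2)+1/[3N^2(N-1)]$, which gives the second.
\end{proof}

\subsection{Sharpness Study}

\begin{proposition}\label{prop:sharp}
Let $m$ divide $d$, and put $M:=Nd/m$. There is a conjugate family of type $(d,m)$ in which, for fixed $\gamma>0$ and $c=M/(M+\gamma)$, every $f$ satisfies
\begin{align*}
    R\big(f,\hat f^{[c]}\big)-c\,R\big(f,\hat f\big)&=d\left[\frac{\gamma(\gamma-1)}{2M^2}+O(M^{-3})\right],\\
    R\big(f,\hat f^{[c]}\big)-R\big(f,\hat f\big)&=d\left[\frac{\gamma(\gamma-2)}{2M^2}+O(M^{-3})\right],
\end{align*}
as $M\to\infty$. Thus, for large $N$, the inequality of Theorem \ref{th:main} fails if $\omega_N$ is replaced by a constant $\gamma>1$, and domination itself fails if $\gamma>2$.
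\end{proposition}
\begin{proof}
Take $d$ independent exponential variables, divided into $m$ blocks of equal size, with one unknown rate per block. The block indicators span $E$. Each rate is estimated from $M$ observations, and the ratio of the true rate to its MLE has a Gamma distribution with shape $M$ and mean $1$. For $M\geq2$ and $c>0$, this gives
\[
    R\big(f,\hat f^{[c]}\big)=d\left[\frac{cM}{M-1}-1-\log c+\psi(M)-\log M\right].
\]
Both expansions follow, using $\psi(M)-\log M=-1/(2M)+O(M^{-2})$.
\end{proof}

\section{Dirichlet Distribution}
\label{sec:dirichlet}

\subsection{Distribution Overview}

For $k\geq2$ and $\ba\in(0,+\infty)^k$, the Dirichlet distribution $\mathcal{D}_k(\ba)$ has density proportional to $\prod_{i=1}^kx_i^{\alpha_i-1}$ on the open simplex. The case $k=2$ is the Beta distribution. Write $\alpha_0:=\sum_{i=1}^k\alpha_i$, and similarly for other vectors of shapes. All sums over $i$ or $j$ below run over $[k]$.

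This is a regular exponential family of full rank, with $T(\bX)=\log\bX$ and log-partition function $\sum_i\log\Gamma(\alpha_i)-\log\Gamma(\alpha_0)$. The interior of the convex support of $T$ is $\{\mathbf{t}:\sum_ie^{t_i}<1\}$. By the inequality of arithmetic and geometric means, it contains $\overline{T}$ almost surely when $N\geq2$, so the MLE $\hat\ba$ exists.

\begin{lemma}\label{lemma:dirichlet-type}
In the coordinates $y_i=\log(x_i/x_k)$, $i\in[k-1]$, the Dirichlet distributions form a conjugate family of type $(k-1,k-1)$, and $f\mapsto f^{[c]}$ corresponds to $\ba\mapsto c\ba$.
\end{lemma}
\begin{proof}
The density of $\bY$ is proportional to $\exp\{\sum_{i<k}\alpha_iy_i-\alpha_0\log(1+\sum_{i<k}e^{y_i})\}$. This is example (a), and the function is integrable exactly when all $k$ shapes are positive.
\end{proof}

\begin{remark}
In these coordinates, the identity $\alpha_0\sum_i\CC(X_i,\log X_i)=k-1$ behind the SAME of \cite{ot2023} is the integration by parts formula $-\EE[(\bY-\EE\bY)^\top\nabla\log f(\bY)]=d$. The numerator $k-1$ of that estimator is thus the dimension $d$ of Lemma \ref{lemma:power}.
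\end{remark}

\subsection{Estimators and Properties}

The MLE is studied along the segment that joins the true mean of $T$ to its sample mean. Let $\bd:=\overline{\log\bX}-\EE(\log\bX)$, which is almost surely nonzero, and define
\[
    \mathbf{a}(s):=e_T^{-1}\big(e_T(\ba)+s\bd\big),\qquad\sigma(s):=\psi(a_0(s))-\psi(\alpha_0),\qquad s\in[0,1].
\]
Then $\mathbf{a}(0)=\ba$, $\mathbf{a}(1)=\hat\ba$, and
\begin{equation}\label{eq:path}
    \psi(a_i(s))=\psi(\alpha_i)+s\delta_i+\sigma(s),\qquad i\in[k].
\end{equation}
With dots denoting derivatives in $s$, it follows that
\begin{equation}\label{eq:derivatives}
    \dot a_i=q(a_i)(\delta_i+\dot\sigma),\qquad\ddot a_i=\rho(a_i)\dot a_i^2+q(a_i)\ddot\sigma,\qquad i\in[k].
\end{equation}
The symbols $q_i,q_i',\rho_i,\varphi_i$ denote values at the true parameter $\alpha_i$, for $i=0,\dots,k$.

\begin{proposition}\label{prop:dirichlet-bias}
For $N\geq2$, the functions $\sigma,a_1,\dots,a_k$ are almost surely strictly convex. Consequently, $\alpha_i<\EE(\hat\alpha_i)\leq+\infty$ for every $\ba$ and every $i\in[k]$.
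\end{proposition}
\begin{proof}
By Lemma \ref{lemma:polygamma}(i),
\[
    D(s):=q(a_0)-\sum_iq(a_i)=\sum_ia_i\,[\varphi(a_0)-\varphi(a_i)]>0.
\]
The definition of $\sigma$ gives $\dot a_0=q(a_0)\dot\sigma$ and $\ddot a_0=\rho(a_0)\dot a_0^2+q(a_0)\ddot\sigma$. Summing (\ref{eq:derivatives}) over $i$ therefore yields
\begin{equation}\label{eq:dirichlet-sigma}
    D\dot\sigma=\sum_iq(a_i)\delta_i,\qquad D\ddot\sigma=\sum_i\rho(a_i)\dot a_i^2-\rho(a_0)\dot a_0^2.
\end{equation}
By Lemma \ref{lemma:polygamma}(ii), $1/\rho(a_i)<a_i/[a_0\rho(a_0)]$, and hence $\sum_i1/\rho(a_i)<1/\rho(a_0)$. Since $\dot{\mathbf{a}}\neq\mathbf{0}$, the Cauchy--Schwarz inequality gives
\[
    \dot a_0^2\leq\sum_i\rho(a_i)\dot a_i^2\,\sum_i\frac{1}{\rho(a_i)}<\frac{1}{\rho(a_0)}\sum_i\rho(a_i)\dot a_i^2.
\]
Thus $\ddot\sigma>0$, and $\ddot a_i>0$ by (\ref{eq:derivatives}). It follows that $\hat\alpha_i>\alpha_i+\dot a_i(0)$. The last term is linear in $\bd$ and so has mean zero.
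\end{proof}

The same convexity reduces a lower bound on $\EE(J)$ to the second and third moments of $\bd$, which are known exactly.

\begin{theorem}\label{th:dirichlet}
Let $\hat\ba$ be the MLE from $N\geq2$ observations of $\mathcal{D}_k(\ba)$, suppose that $R(\ba,\hat\ba)<\infty$, and put
\[
    b:=\frac1N\left(2+\frac{6}{k-1}\right)\leq\frac8N.
\]
Then $R(\ba,c\hat\ba)<R(\ba,\hat\ba)$ whenever $N/(N+2e^{-b})\leq c<1$. Moreover,
\[
    R(\ba,\hat\ba)-R\left(\ba,\frac{N-1}{N}\hat\ba\right)\geq\frac{k-1}{N^2}\left(e^{-b}-\frac12-\frac{1}{3(N-1)}\right).
\]
The right side is positive for all $k\geq2$ if $N\geq13$, and for all $k\geq10$ if $N\geq5$.
\end{theorem}
\begin{proof}
By (\ref{eq:J}), (\ref{eq:derivatives}) and (\ref{eq:dirichlet-sigma}),
\begin{equation}\label{eq:J-path}
    J=\int_0^1\Big[\sum_iq(a_i)\delta_i^2+D\dot\sigma^2\Big]\mathrm{d}s\geq\sum_i\delta_i^2\int_0^1q(a_i(s))\,\mathrm{d}s.
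\end{equation}
The function $\log q(a_i(s))$ has first derivative $q'(a_i)(\delta_i+\dot\sigma)$ and second derivative
\[
    q''(a_i)\,q(a_i)(\delta_i+\dot\sigma)^2+q'(a_i)\,\ddot\sigma\geq0.
\]
Setting $z_i:=\delta_i+\dot\sigma(0)$ and using $e^u\geq e^{-b}(1+b+u)$,
\[
    q(a_i(s))\geq q_i\,e^{sq_i'z_i}\geq q_i\,e^{-b}(1+b+sq_i'z_i).
\]
Substitution in (\ref{eq:J-path}) gives
\begin{equation}\label{eq:J-moments}
    \EE(J)\geq e^{-b}\left[(1+b)\sum_iq_i\,\EE(\delta_i^2)+\frac12\sum_iq_iq_i'\,\EE(\delta_i^2z_i)\right].
\end{equation}

From now on $D=D(0)$, so that $z_i=\delta_i+\sum_jq_j\delta_j/D$. Differentiating the log-partition function,
\[
    N\,\EE(\delta_i^2)=\frac1{q_i}-\frac1{q_0},\qquad N^2\,\EE(\delta_i^2\delta_j)=-\frac{\rho_i}{q_i}\,\mathbb{I}_{\{i=j\}}+\frac{\rho_0}{q_0}.
\]
Since $\sum_iq_i<q_0$, the first sum in (\ref{eq:J-moments}) is at least $(k-1)/N$. For the second, the identity $1+\sum_jq_j/D=q_0/D$ and Lemma \ref{lemma:polygamma}(iii)--(iv) give
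\[
    N^2q_iq_i'\,\EE(\delta_i^2z_i)=-q_i'\rho_i-\frac{q_iq_i'(\rho_i-\rho_0)}{D}\geq-4-\frac{8\alpha_i(\varphi_0-\varphi_i)}{D}.
\]
As $\sum_i\alpha_i(\varphi_0-\varphi_i)=D$, these lower bounds add up to $-4k-8$. Therefore, by the choice of $b$,
\[
    \EE(J)\geq e^{-b}\left[\frac{(1+b)(k-1)}{N}-\frac{2k+4}{N^2}\right]=\frac{(k-1)e^{-b}}{N}.
\]
Both risk inequalities now follow from Lemma \ref{lemma:dirichlet-type} and Corollary \ref{cor:bessel}. Finally, $e^{-b}-1/2-1/[3(N-1)]$ increases with $N$ and $k$, while
\[
    e^{-8/13}>0.540>\frac12+\frac1{36},\qquad e^{-8/15}>0.586>\frac12+\frac1{12}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:finite}
Where the MLE has infinite risk, no estimator can do worse. By Lemma \ref{lemma:finite}, the risk is finite at any given $\ba$ for all large $N$, and at all $\ba\in[1,+\infty)^k$ for $N\geq6$. Hence $(N-1)\hat\ba/N$ dominates $\hat\ba$ for all $N\geq13$ and $k\geq2$. For $N\geq20$, a finite risk is reduced by at least $0.15(k-1)/N^2$, an amount that grows linearly with the dimension.
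\end{remark}

\section{Multivariate Gamma Distribution}
\label{sec:mgamma}

\subsection{Distribution Overview}

Let $k\geq1$, and let $Z_i$, $i\in[k]$, be independent Gamma variables with shapes $\alpha_i$ and common scale $\beta$. The partial sums $X_i=Z_1+\dots+Z_i$ follow the Multivariate Gamma distribution $\mathcal{MG}_k(\ba,\beta)$ of \cite{mathai1992}. The case $k=1$ is the ordinary Gamma distribution.

With the rate $\lambda:=1/\beta$, this is a regular exponential family of full rank, with natural parameter $\bt=(\ba,\lambda)$, statistic $T=(\log\mathbf{Z},-X_k)$ and log-partition function $\sum_i\log\Gamma(\alpha_i)-\alpha_0\log\lambda$. The interior of the convex support of $T$ is $\{(\mathbf{t},-u):\sum_ie^{t_i}<u\}$, so the MLE again exists almost surely for $N\geq2$.

\begin{lemma}\label{lemma:mgamma-type}
In the coordinates $\by=\log\mathbf{z}$, the Multivariate Gamma distributions form a conjugate family of type $(k,k)$, and $f\mapsto f^{[c]}$ corresponds to $\bt\mapsto c\bt$, that is, to $(\ba,\beta)\mapsto(c\ba,\beta/c)$.
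\end{lemma}
\begin{proof}
The density of $\bY$ is proportional to $\exp\{\ba^\top\by-\lambda\sum_ie^{y_i}\}$. This is example (a), and the function is integrable exactly when all shapes are positive.
\end{proof}

\subsection{Estimators and Properties}

The arguments run parallel to those of Section \ref{sec:dirichlet}. Let $\bd:=\overline{\log\mathbf{Z}}-\EE(\log\mathbf{Z})$ and $\epsilon:=\overline{X_k}-\EE(X_k)$, and define $\mathbf{a}(s)$ and $\sigma(s)$ by
\[
    \big(\mathbf{a}(s),\lambda e^{\sigma(s)}\big):=e_T^{-1}\big(e_T(\bt)+s(\bd,-\epsilon)\big),\qquad s\in[0,1].
\]
Equations (\ref{eq:path}) and (\ref{eq:derivatives}) hold unchanged, and the last coordinate gives
\begin{equation}\label{eq:mgamma-total}
    a_0(s)=e^{\sigma(s)}(\alpha_0+s\lambda\epsilon).
\end{equation}

\begin{proposition}\label{prop:mgamma-bias}
For $N\geq2$, the functions $\sigma,a_1,\dots,a_k$ are almost surely strictly convex. Consequently, $\alpha_i<\EE(\hat\alpha_i)\leq+\infty$ for $i\in[k]$, and $\lambda<\EE(\hat\lambda)\leq+\infty$.
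\end{proposition}
\begin{proof}
Put $D(s):=\sum_i[a_i-q(a_i)]$, which is positive by Lemma \ref{lemma:polygamma}(i). Differentiating (\ref{eq:mgamma-total}),
\[
    \dot a_0=a_0\dot\sigma+\lambda e^\sigma\epsilon,\qquad\ddot a_0=a_0\ddot\sigma+2\dot a_0\dot\sigma-a_0\dot\sigma^2.
\]
Comparison with the sum of (\ref{eq:derivatives}) over $i$ yields
\begin{align}
    D\dot\sigma&=\sum_iq(a_i)\delta_i-\lambda e^\sigma\epsilon,\label{eq:mgamma-sigma}\\
    D\ddot\sigma&=\left[\sum_i\rho(a_i)\dot a_i^2-\frac{\dot a_0^2}{a_0}\right]+a_0\left(\dot\sigma-\frac{\dot a_0}{a_0}\right)^2.\nonumber
\end{align}
By Lemma \ref{lemma:polygamma}(ii), $\sum_i1/\rho(a_i)<a_0$. The Cauchy--Schwarz inequality then shows that the square bracket is positive unless $\dot{\mathbf{a}}=\mathbf{0}$. In that case the bracket vanishes, and $\dot\sigma\neq0$ because $\bd\neq\mathbf{0}$. Thus $\ddot\sigma>0$, and $\ddot a_i>0$ by (\ref{eq:derivatives}). Consequently $\hat\alpha_i>\alpha_i+\dot a_i(0)$ and $\hat\lambda>\lambda[1+\dot\sigma(0)]$. Both derivatives at $0$ are linear in $(\bd,\epsilon)$ and so have mean zero.
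\end{proof}

\begin{theorem}\label{th:mgamma}
Let $\hat\bt=(\hat\ba,1/\hat\beta)$ be the MLE from $N\geq2$ observations of $\mathcal{MG}_k(\ba,\beta)$, suppose that $R(\bt,\hat\bt)<\infty$, and put
\[
    b:=\frac1N\left(2+\frac4k\right)\leq\frac6N.
\]
Then $R(\bt,c\hat\bt)<R(\bt,\hat\bt)$ whenever $N/(N+2e^{-b})\leq c<1$. Moreover, the estimator with shapes $(N-1)\hat\ba/N$ and scale $N\hat\beta/(N-1)$ satisfies
\[
    R(\bt,\hat\bt)-R\left(\bt,\frac{N-1}{N}\hat\bt\right)\geq\frac{k}{N^2}\left(e^{-b}-\frac12-\frac{1}{3(N-1)}\right).
\]
The right side is positive for all $k\geq1$ if $N\geq10$, and for all $k\geq6$ if $N\geq5$.
\end{theorem}
\begin{proof}
By (\ref{eq:J}), $J=\int_0^1[\sum_i\delta_i\dot a_i-\epsilon\lambda e^\sigma\dot\sigma]\,\mathrm{d}s$. In view of (\ref{eq:derivatives}) and (\ref{eq:mgamma-sigma}), this is again (\ref{eq:J-path}), with the new function $D$. The passage from (\ref{eq:J-path}) to (\ref{eq:J-moments}) used only (\ref{eq:derivatives}), Lemma \ref{lemma:polygamma}(i) and the convexity of $\sigma$. Hence (\ref{eq:J-moments}) holds, with $D=D(0)$ and
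\[
    z_i=\delta_i+\frac1D\Big(\sum_jq_j\delta_j-\lambda\epsilon\Big).
\]
Differentiating the log-partition function,
\[
    N\,\EE(\delta_i^2)=\frac1{q_i},\qquad N^2\,\EE(\delta_i^2\delta_j)=-\frac{\rho_i}{q_i}\,\mathbb{I}_{\{i=j\}},\qquad\EE(\delta_i^2\epsilon)=0.
\]
By Lemma \ref{lemma:polygamma}(iii)--(iv),
\[
    N^2q_iq_i'\,\EE(\delta_i^2z_i)=-q_i'\rho_i-\frac{(q_i')^2}{D}\geq-4-\frac{8(\alpha_i-q_i)}{D},
\]
and these lower bounds add up to $-4k-8$. Therefore
\[
    \EE(J)\geq e^{-b}\left[\frac{(1+b)k}{N}-\frac{2k+4}{N^2}\right]=\frac{ke^{-b}}{N},
\]
and Lemma \ref{lemma:mgamma-type} and Corollary \ref{cor:bessel} give both risk inequalities. The thresholds follow from $e^{-3/5}>0.548>1/2+1/27$ and $e^{-8/15}>1/2+1/12$.
\end{proof}

As in Remark \ref{rem:finite}, Lemma \ref{lemma:finite} shows that the corrected estimator dominates the MLE for all $N\geq10$ and $k\geq1$. The factor $N/(N-1)$ applied to $\hat\beta$ is the one that makes the score-adjusted scale estimator of \cite{ot2023} unbiased.

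\section{Conclusions}
\label{sec:conclusions}

A Bessel-type correction requires neither normality nor invariance. In a log-concave family closed under powers and tilts, the MLE, when it exists, has too little entropy on average. A fixed power of the fitted density then lowers every finite Kullback--Leibler risk, and when all tilts are allowed this power depends only on the sample size. For the Dirichlet and Multivariate Gamma distributions, the classical factor $(N-1)/N$ works from thirteen and ten observations on, respectively. The corrected MLE is therefore a more demanding benchmark for closed-form estimators under this loss, at no additional computational cost.

Some questions remain open. The correction is explicit, but it is applied to an MLE that must still be computed numerically. The risk comparisons concern Kullback--Leibler loss only. Although the upward bias of the shape estimators suggests an analogue for mean square error, none is proved here. Finally, the sample size thresholds of Theorems \ref{th:dirichlet} and \ref{th:mgamma} are not claimed to be minimal, and it is not settled whether $(N-1)/N$ improves the MLE in every Diaconis--Ylvisaker family.

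\appendix
\section{Appendix}
\label{appendix}

\begin{proof}[Proof of Lemma \ref{lemma:polygamma}]
Recall that $\psi_1(x)=\int_0^\infty\ell(t)e^{-xt}\,\mathrm{d}t$, where
\[
    \ell(t):=\frac{t}{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2.
\]
Here $\ell(0+)=1$, and $1/2\leq\ell'\leq1$ because the derivative of $r\coth r$ lies in $[0,1]$ for $r>0$. Also, $\ell$ is log-concave, since $(\log\ell)''(t)=[2\sinh(t/2)]^{-2}-t^{-2}<0$. Integration by parts gives $x\psi_1(x)=1+\int_0^\infty\ell'(t)e^{-xt}\,\mathrm{d}t$. Hence
\[
    u(x):=-x^2[x\psi_1(x)]'=x^2\int_0^\infty t\,\ell'(t)e^{-xt}\,\mathrm{d}t\in\left[\tfrac12,1\right].
\]
Put $v(x):=x^2\psi_1(x)$, which is at least $1$ because $\psi_1(x)=\sum_{j\geq0}(x+j)^{-2}$. Put $w(x):=x\rho(x)$. Direct calculation gives
\begin{equation}\label{eq:uvw}
    w=1+\frac uv,\qquad\varphi'=\frac{u}{v^2},\qquad q'\rho=\frac{w^2}{v},\qquad q'\varphi\rho^2=\frac{w^3}{v^2}.
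\end{equation}

(i) The function $\psi_1$ decreases, and $1/\varphi(x)=x\psi_1(x)$ decreases strictly to $1$. Moreover, $q''=(2\psi_2^2-\psi_1\psi_3)/\psi_1^3$. By the convolution theorem, the numerator is the Laplace transform of
\[
    t\longmapsto\frac{t^3}{4}\int_0^1\ell\left(\frac{t(1+r)}{2}\right)\ell\left(\frac{t(1-r)}{2}\right)(1-3r^2)\,\mathrm{d}r.
\]
The product of the two values of $\ell$ decreases in $r$, by log-concavity. The factor $1-3r^2$ decreases and has integral zero. The integral is therefore nonnegative, and $q''\geq0$.

(ii) By (\ref{eq:uvw}), $1<w\leq2$. Furthermore, $w(x)-1$ is the mean of $t\ell'(t)/\ell(t)=1-t/(e^t-1)$ under the density proportional to $\ell(t)e^{-xt}$. The derivative of this mean in $x$ is minus the covariance of $t$ with a strictly increasing function of $t$, so it is negative.

(iii) By (\ref{eq:uvw}), $q'\rho=w^2/v\leq4$.

(iv) On $[1/2,1]$ one has $(1+u)^3\leq8u$, as the left side is convex and the inequality holds at both endpoints. Since $w\leq1+u$, (\ref{eq:uvw}) gives $q'\varphi\rho^2\leq8\varphi'$. By (i), $-\rho'=\rho^2-q''/q\leq\rho^2$ and $q'\varphi$ is increasing. Thus
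\[
    q'(x)\varphi(x)\,[\rho(x)-\rho(y)]\leq\int_x^yq'(z)\varphi(z)\rho(z)^2\,\mathrm{d}z\leq8\,[\varphi(y)-\varphi(x)].
\]
Multiplication by $x$ gives the first inequality. The second follows by letting $y\to\infty$, since $\rho(y)\to0$ and $\varphi(y)\to1$.
\end{proof}

\begin{lemma}\label{lemma:finite}
Let $\nu:=\min\{1,\alpha_1,\dots,\alpha_k\}$. In both the Dirichlet and the Multivariate Gamma family, the MLE has finite risk whenever $\nu\lfloor N/2\rfloor>2$.
\end{lemma}
\begin{proof}
To treat both cases together, write $\mathbf{Z}=\bX$ in the Dirichlet case, and set
\[
    S:=\sum_i\overline{Z_i},\qquad U:=S-\sum_i\exp\left(\overline{\log Z_i}\right).
\]
The standard bounds $\log x-1/x\leq\psi(x)\leq\log x$ imply $x-1\leq e^{\psi(x)}\leq x$. In either family, the likelihood equations then give
\[
    1-\frac US\geq\frac{1}{\hat\alpha_0}\sum_ie^{\psi(\hat\alpha_i)}\geq1-\frac{k}{\hat\alpha_0}.
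\]
Hence $\hat\alpha_0\leq kS/U$, and in the Gamma case $\hat\lambda=\hat\alpha_0/S\leq k/U$. The loss is at most $J$, and $S$ and $\overline{T}$ have all moments. By (\ref{eq:J}) and H\"older's inequality, it suffices to show that $\EE(U^{-p})<\infty$ for some $p>1$.

The variable $U$ is a sum of $k$ differences between an arithmetic and a geometric mean. Keep the first difference only, and replace both members of each of $\lfloor N/2\rfloor$ disjoint pairs of observations by the geometric mean of that pair. This leaves the overall geometric mean unchanged, and the new arithmetic mean is still at least as large as it. Therefore
\[
    U\geq\frac1N\sum_{l=1}^{\lfloor N/2\rfloor}\left(\sqrt{Z_{1,2l-1}}-\sqrt{Z_{1,2l}}\right)^2.
\]
The density of $\sqrt{Z_1}$ is proportional to $r^{2\alpha_1-1}(1-r^2)^{\alpha_0-\alpha_1-1}$ in the Dirichlet case and to $r^{2\alpha_1-1}e^{-\lambda r^2}$ in the Gamma case. In both, it gives probability $O(\varepsilon^\nu)$ to intervals of length $\varepsilon\leq1$, uniformly in their position. The pairs are independent, so $\mathbb{P}(U\leq\varepsilon)=O(\varepsilon^{\nu\lfloor N/2\rfloor/2})$ as $\varepsilon\to0$. The exponent exceeds $1$, and the result follows.
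\end{proof}

\begin{thebibliography}{99}

\bibitem[Alzer(2001)]{alzer2001}
Alzer, H. (2001). Mean-value inequalities for the polygamma functions. \textit{Aequationes Mathematicae} 61, 151--161.

\bibitem[Alzer and Wells(1998)]{alzer1998}
Alzer, H. and Wells, J. (1998). Inequalities for the polygamma functions. \textit{SIAM Journal on Mathematical Analysis} 29, 1459--1466.

\bibitem[Barndorff-Nielsen(1978)]{barndorff1978}
Barndorff-Nielsen, O. (1978). \textit{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Berger(1980)]{berger1980}
Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \textit{Annals of Statistics} 8, 545--571.

\bibitem[Berman(1981)]{berman1981}
Berman, M. (1981). The maximum likelihood estimators of the parameters of the gamma distribution are always positively biased. \textit{Communications in Statistics -- Theory and Methods} 10, 693--697.

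\bibitem[Brazitikos et~al.(2024)]{brazitikos2024}
Brazitikos, S., Giannopoulos, A. and Pafis, M. (2024). Threshold for the expected measure of random polytopes. \textit{Mathematische Annalen} 388.

\bibitem[Chen and Klartag(2026)]{chen2026}
Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

\bibitem[Copas(1983)]{copas1983}
Copas, J.~B. (1983). Regression, prediction and shrinkage. \textit{Journal of the Royal Statistical Society, Series B} 45, 311--354.

\bibitem[Courtade et~al.(2019)]{courtade2019}
Courtade, T.~A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 55, 777--790.

\bibitem[Diaconis and Ylvisaker(1979)]{diaconis1979}
Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \textit{Annals of Statistics} 7, 269--281.

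\bibitem[Ebner et~al.(2023)]{ebner2023}
Ebner, B., Fischer, A., Gaunt, R.~E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem[Eldan and Klartag(2011)]{eldan2011}
Eldan, R. and Klartag, B. (2011). Approximately Gaussian marginals and the hyperplane conjecture. \textit{Contemporary Mathematics} 545, 55--68.

\bibitem[Fradelizi et~al.(2016)]{fradelizi2016}
Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \textit{High Dimensional Probability VII}, 45--60. Birkh\"auser.

\bibitem[Gioia and Kenne Pagui(2021)]{gioia2021}
Gioia, V. and Kenne Pagui, E.~C. (2021). Estimation of Dirichlet distribution parameters with bias-reducing adjusted score functions. arXiv:2103.02413.

\bibitem[Guo et~al.(2017)]{guo2017}
Guo, C., Pleiss, G., Sun, Y. and Weinberger, K.~Q. (2017). On calibration of modern neural networks. \textit{Proceedings of the 34th International Conference on Machine Learning}, 1321--1330.

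\bibitem[Klartag and Lehec(2025)]{klartag2025}
Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

\bibitem[Komaki(1996)]{komaki1996}
Komaki, F. (1996). On asymptotic properties of predictive distributions. \textit{Biometrika} 83, 299--313.

\bibitem[Mathai and Moschopoulos(1992)]{mathai1992}
Mathai, A.~M. and Moschopoulos, P.~G. (1992). A form of multivariate gamma distribution. \textit{Annals of the Institute of Statistical Mathematics} 44, 97--106.

\bibitem[Oikonomidis and Trevezas(2023)]{ot2023}
Oikonomidis, I. and Trevezas, S. (2023). Moment-type estimators for the Dirichlet and the Multivariate Gamma distributions. arXiv:2311.15025.

\bibitem[Oikonomidis and Trevezas(2026)]{ot2026}
Oikonomidis, I. and Trevezas, S. (2026). Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124.

\bibitem[Papadatos(2022)]{papadatos2022}
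Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.

\bibitem[Tamae et~al.(2020)]{tamae2020}
Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. \textit{Japanese Journal of Statistics and Data Science} 3, 543--561.

\bibitem[Yanagimoto(1988)]{yanagimoto1988}
Yanagimoto, T. (1988). The conditional maximum likelihood estimator of the shape parameter in the gamma distribution. \textit{Metrika} 35, 161--175.

\bibitem[Ye and Chen(2017)]{ye2017}
Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \textit{The American Statistician} 71, 177--181.

\bibitem[Zaigraev and Podraza-Karakulska(2008)]{zaigraev2008}
Zaigraev, A. and Podraza-Karakulska, A. (2008). On estimation of the shape parameter of the gamma distribution. \textit{Statistics and Probability Letters} 78, 286--295.

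\end{thebibliography}

\end{document}
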